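\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spr}{spread}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\spn}{span}

\title{Streaming Subspace Recovery with Storage of Any Kind:\\
Tight Bounds at Large Rank and with Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

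\begin{document}
\maketitle

\begin{abstract}
We study the subspace recovery problem of Mitliagkas, Caramanis and Jain. Samples in $\R^p$ arrive one at a time from a spiked covariance model with a rank-$r$ signal and noise variance $\sigma^2$. After one pass, the algorithm must return some $k$-dimensional subspace that lies within $\epsilon$ of the signal space. Their guarantee exceeds the batch sample complexity by a logarithmic factor, among others. Two resources might be expected to remove the logarithm: a large rank, which makes many answers acceptable, and quantum memory, which is exponentially more powerful than classical memory for some streaming tasks. We determine the value of both. For $\sigma$ bounded below, small $\epsilon$, and memory $s$ between roughly $kp$ and $p^2$, the sample complexity is
\[
\Theta\Big(\sigma^4p\Big(\frac1{\epsilon^2}+\log\frac{p}{r+s/p}\Big)\Big),
\]
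whether $s$ counts bits or qubits. The lower bound is a strong converse. After $n$ samples, any $s$-qubit algorithm finds even one direction with constant correlation to the signal with probability at most $\exp(C(r+\sqrt s)-cp\,e^{-Cn/(\sigma^4p)})$. The proof fades the signal out of the stream, one block at a time, and never conditions on the contents of the memory.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) looks for a few directions that carry much of the variance of a data set. Its statistical cost in high dimension is usually measured in the spiked covariance model \cite{johnstone}, where each sample is a low-rank signal plus white noise. There, a number of samples linear in the dimension $p$ suffices, provided that one can afford to store a $p\times p$ matrix.

Mitliagkas, Caramanis and Jain \cite{mcj} showed that a block power method recovers $k$ components from $O(p\log p)$ samples, for fixed rank, noise and accuracy. It uses $O(kp)$ memory, by which they mean ``storage of any kind.'' Their most general result \cite[Section 4.3]{mcj} lets the signal have any rank $r\ge k$, and asks only for a $k$-dimensional subspace \emph{contained} in the signal space, up to error $\epsilon$. For a well-conditioned signal and noise level $\sigma\ge1$, their bound is
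\begin{equation}\label{eq:mcj}
\tilde O\Big(\frac{\sigma^6r^2p}{\epsilon^2}\log\frac{p}{r\epsilon}\Big)
\end{equation}
samples, with $r$ in place of $r^2$ when $r/k$ is large.

This paper asks how far \eqref{eq:mcj} can be improved if storage of any kind really is allowed, including quantum storage. A lower bound faces two obstacles. The first is that no particular parameter has to be learned. The signal space contains exponentially many well-separated directions, and the algorithm may pursue whichever one the data happen to favor. The second is that the usual memory lower bounds follow the posterior distribution given the memory state. A quantum memory has no value on which to condition.

We overcome both with one argument. It shows that an algorithm with $p^{2-\Omega(1)}$ qubits and $o(\sigma^4p\log p)$ samples finds a single spike with probability at most $\exp(-p^{1-o(1)})$. This is small enough to pay for all the directions in a signal space of dimension $p^{1-\Omega(1)}$. A classical algorithm matches the resulting bound up to a constant factor. Thus in \eqref{eq:mcj} the powers of $r$ and a factor $\sigma^2$ can be removed, and the logarithm can be added to $\epsilon^{-2}$ instead of multiplying it. The term $\sigma^4p\log(p/r)$ remains for every algorithm that stores $O(kp)$ words of $O(\log p)$ bits or qubits, whenever $r\le p/\log^3p$.

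Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:formulation} defines the model. Sections~\ref{sec:rank1} and~\ref{sec:rankr} prove the lower bound for rank one and rank $r$. Section~\ref{sec:recovery} gives the algorithm and the tight characterization. The lemmas are proved in the appendix.

\section{Related Work}\label{sec:related}

The guarantees of \cite{mcj} have been sharpened many times. Hardt and Price \cite{hp} analyzed a general noisy power method, reduced the dependence on the rank, and showed the benefit of extra columns. Near-optimal guarantees for Oja's algorithm appear in \cite{jain,al}. From a random start, these bounds all retain a logarithmic factor. Our upper bound is a short adaptation of the argument in \cite{hp}. We include it to show that the lower bound, which is the main contribution, is tight.

The logarithm is known to be necessary for particular algorithms. Ben Arous, Gheissari and Jagannath \cite{bgj} establish this for online stochastic gradient descent. Dey \cite{dey} locates the threshold of Oja's algorithm, with the best constant step size, at $\sigma^4p\log p$. Simchowitz, El Alaoui and Recht \cite{ser} prove a logarithmic lower bound on the number of matrix--vector queries needed for PCA, by showing that the overlap with a planted direction grows at most geometrically. Their theorem is the closest in spirit to ours. It does not cover algorithms that retain arbitrary functions of the data.

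For general algorithms with classical memory, Price and Xun \cite{px} and Kacham and Woodruff \cite{kw} give space lower bounds for PCA on worst-case data sets. Memory--sample tradeoffs for i.i.d.\ data are known for parities \cite{raz}, sparse correlations \cite{ds}, tensor PCA and related models \cite{dh}, and sparse PCA \cite{ghps}. Pensia et al.\ \cite{pensia} treat non-Gaussian component analysis. They show, for example, that detecting a two-component Gaussian mixture from $O(p)$ samples takes $\Omega(p^{5/4})$ bits. None of these works gives a $p\log p$ lower bound for the Gaussian spiked model, or considers the containment problem.

Quantum memory can save exponential space on classical streams \cite{gkkrw}. Zhao et al.\ \cite{zhao} obtain such a saving for a dimension reduction task, in which a guiding vector is supplied and the output is the principal component score of a test point. Classical lower bounds therefore cannot be assumed to carry over. For parity learning, Liu, Raz and Zhan \cite{lrz} handled a linear number of qubits, and a quadratic bound was obtained very recently \cite{qparity}. We know of no earlier sample lower bound for streaming PCA that exploits a limit on quantum memory.

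Our proof borrows several standard tools. Chaining inequalities of the form $a\le K\sqrt{a'}$ is familiar from R\'enyi differential privacy \cite{mironov}. The weighted Cauchy--Schwarz inequality for density matrices comes from quantum privacy amplification \cite{renner}. Truncated second moments below the spectral threshold are used in \cite{pwbm}. H\"older's inequality is combined with concentration to control a short classical message in \cite{dh}.

\section{Problem Formulation and Notation}\label{sec:formulation}

As in \cite{mcj}, the samples are
\begin{equation}\label{eq:model}
\bx_t=A\bz_t+\bw_t,\qquad \bz_t\sim\N(0,I_r),\quad \bw_t\sim\N(0,\sigma^2I_p),\qquad t=1,\dots,n,
\end{equation}
with all $\bz_t,\bw_t$ independent. The matrix $A\in\R^{p\times r}$ has singular values in $[\lambda,1]$, where $\lambda>0$, and left singular vectors $U\in\R^{p\times r}$. The columns of $U_\perp$ complete $U$ to an orthonormal basis. Given $k\le r$, the goal is to output $Q\in\R^{p\times k}$ with orthonormal columns such that
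\[
\dist(U,Q):=\|U_\perp^\top Q\|\le\epsilon .
\]
Our lower bounds use the \emph{uniform instance}, in which $A=U$ is a uniformly random matrix with orthonormal columns. In proving them we divide the samples by $\sigma$, so that their covariance is $I+\theta UU^\top$ with $\theta=\sigma^{-2}$.

An \emph{$s$-qubit algorithm}, $s\ge1$, holds a density matrix on $\mathbb C^{2^s}$, that is, a positive semidefinite matrix of trace one. It starts in a fixed state. On reading $\bx_t$ it applies a quantum channel, which may depend on $t$ and $\bx_t$ in any measurable way. At the end it measures the memory to obtain a classical output. Computation time and temporary workspace are unlimited, and all parameters other than $A$ may be known. Randomized algorithms with $s$ classical bits are the special case of diagonal states. We use one basic fact: if a procedure is applied to a state $\rho$, then the probability of any event is $\tr(\rho\Pi)$ for a matrix $0\preceq\Pi\preceq I$ that does not depend on $\rho$.

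We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sv_k$ for the $k$-th largest singular value. For symmetric $H$, $\spr(H)$ is its largest eigenvalue minus its smallest. Logarithms are natural unless marked otherwise. We fix an arbitrary $\sigma_0>0$. The positive constants $C,c$ depend only on $\sigma_0$ and may change between occurrences.

\section{Lower Bounds, Algorithm and Guarantees}

We first prove the lower bound for one spike, with an exponentially small bound on the success probability. The case of $r$ spikes follows from this strong form. We then show that the result is tight.

\subsection{Rank-One Case}\label{sec:rank1}

Here $U$ is a single vector $\bu$, uniform on the unit sphere of $\R^p$.

\begin{theorem}\label{thm:rank1}
Let $p\ge2$, $\sigma\ge\sigma_0$ and $\eta\in(0,1]$. If an $s$-qubit algorithm reads $n$ samples of the uniform rank-one instance and outputs a unit vector $\bv$, then
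\[
\Pr\big(\ip{\bu}{\bv}^2\ge\eta\big)\le\exp\Big(C\sqrt s-c\,\eta p\,e^{-Cn/(\sigma^4p)}\Big).
\]
\end{theorem}

\begin{proof}
We cut the stream into blocks and remove the signal from them, starting with the \emph{first}. The argument has three components. (a) Once the earlier blocks are pure noise, the memory entering the current block does not depend on $\bu$. (b) The signal can then be removed from the current block in boundedly many steps, each of which at worst squares the success probability, up to a factor $e^{O(\sqrt s)}$. (c) When all blocks are noise, success is exponentially unlikely.

Component (b) is the following lemma, proved in Appendix~\ref{app:block}. Given a block size $B$, let $P_\bu^\vartheta$ be the law of a $B\times p$ matrix with independent $\N(0,I+\vartheta\bu\bu^\top)$ rows. An \emph{$s$-qubit test} is a pair of measurable maps. One sends a block $X$ to a density matrix $\rho(X)$ on $\mathbb C^{2^s}$. The other sends $\bu$ to a matrix $0\preceq\Pi(\bu)\preceq I$. The test accepts with probability
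\begin{equation}\label{eq:a}
a(\vartheta)=\E_\bu\,\E_{X\sim P_\bu^\vartheta}\tr\big(\rho(X)\Pi(\bu)\big).
\end{equation}

\begin{lemma}\label{lem:block}
There are $\delta\in(0,1)$ and an integer $\ell$, depending only on $\sigma_0$, with the following property. For all $p\ge\delta^{-2}$ and $0<\theta\le\sigma_0^{-2}$, there are a block size $B\ge cp/\theta^2$ and strengths $\theta=\vartheta_0\ge\dots\ge\vartheta_\ell=0$ such that every $s$-qubit test satisfies
\[
a(\vartheta_i)\le e^{C\sqrt s}\sqrt{a(\vartheta_{i+1})}+3e^{-\delta^2p/2},\qquad 0\le i<\ell .
\]
\end{lemma}

For $p<\delta^{-2}$ the theorem is trivial once $C$ is large, so assume $p\ge\delta^{-2}$. Split the stream into $T=\lceil n/B\rceil$ blocks, padding the last with samples that the algorithm ignores. Consider the experiment in which, independently given $\bu$, blocks $1,\dots,\tau-1$ have strength $0$, block $\tau$ has strength $\vartheta$, and all later blocks have strength $\theta$. Success means $\ip\bu\bv^2\ge\eta$.

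Let $\rho(X)$ be the memory state after block $\tau$ when that block equals $X$, averaged over the earlier blocks. It depends on neither $\bu$ nor $\vartheta$. Given $\bu$, the later blocks and the final measurement form a fixed procedure applied to this state. Let $\Pi(\bu)$ be the matrix of its success event. The success probability of the experiment is then \eqref{eq:a}, so Lemma~\ref{lem:block} applies.

Lower the strength of block $1$ along $\vartheta_0,\dots,\vartheta_\ell$, then that of block $2$, and so on. This gives success probabilities $a_0,\dots,a_{\ell T}$, where $a_0$ belongs to the true stream, with
\[
a_i\le K\sqrt{a_{i+1}}+b,\qquad K=e^{C\sqrt s},\qquad b=3e^{-\delta^2\eta p/2}.
\]
In the last experiment $\bv$ is independent of $\bu$, so $a_{\ell T}\le2e^{-\eta p/2}\le b$ by Lemma~\ref{lem:standard}(c).

We claim that $a_{\ell T-i}\le(K+1)^2b^{2^{-i}}$ for all $i$. This is trivial if $b>1$. If $b\le1$, it follows by induction from
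\[
K(K+1)b^{2^{-i-1}}+b\le(K+1)^2b^{2^{-i-1}}.
\]
Hence $a_0\le3(K+1)^2\exp(-2^{-\ell T}\delta^2\eta p/2)$. Since $T\le1+Cn/(\sigma^4p)$, the theorem follows.
\end{proof}

\noindent\textbf{Remark.} The bound is unaffected by a free public random seed, since we may condition on it. It also tolerates advice. Suppose that $h$ qubits of the initial memory hold a state depending arbitrarily on $\bu$. That state is at most $2^h$ times the maximally mixed state in the semidefinite order, so the bound grows by at most a factor $2^h$. Likewise, allowing a list of $2^h$ answers costs a factor $2^h$. Thus even $p^{0.99}$ qubits of advice, or $\exp(p^{0.99})$ guesses, leave the logarithm in place.

\subsection{General Rank-$r$ Case}\label{sec:rankr}

With $r$ spikes we consider the easiest version of the problem: finding one vector correlated with the signal space.

\begin{theorem}\label{thm:rankr}
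Let $1\le r\le p/2$, $\sigma\ge\sigma_0$ and $\eta\in(0,1]$. If an $s$-qubit algorithm reads $n$ samples of the uniform rank-$r$ instance and outputs a unit vector $\bv$, then
\[
\Pr\big(\|U^\top\bv\|^2\ge\eta\big)\le\exp\Big(C(r+\sqrt s)-c\,\eta p\,e^{-Cn/(\sigma^4p)}\Big).
\]
In particular, if $\|U^\top\bv\|^2\ge1/2$ with probability at least $1/2$, then
\begin{equation}\label{eq:loglb}
n\ge c\,\sigma^4p\Big(\log\frac{p}{r+s/p}-C\Big).
\end{equation}
\end{theorem}

\begin{proof}
Given $U$, draw $\bu$ uniformly from the unit sphere of $\spn(U)$, independently of the samples and of $\bv$. By Lemma~\ref{lem:standard}(d), conditionally on $U$ and $\bv$ we have $\ip\bu\bv\ge\|U^\top\bv\|/2$ with probability at least $3^{-r}$. Therefore
\begin{equation}\label{eq:cap}
\Pr\big(\|U^\top\bv\|^2\ge\eta\big)\le3^r\Pr\big(\ip\bu\bv^2\ge\eta/4\big).
\end{equation}

Let $V$ be the orthogonal complement of $\bu$ inside $\spn(U)$, and condition on $V$. By rotation invariance, $\bu$ is uniform on the unit sphere of $V^\perp$, a space of dimension $p-r+1\ge p/2$. Each sample splits into two independent parts. The part in $V$ has covariance $(1+\theta)I$, whatever $\bu$ is. The part in $V^\perp$ is a sample of the rank-one model with spike $\bu$.

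We thus obtain an $s$-qubit algorithm for the rank-one problem in $V^\perp$. It generates the part in $V$ of each sample by itself, runs the given algorithm, and outputs the normalized projection of $\bv$ onto $V^\perp$ (any unit vector if that projection vanishes). This last step cannot decrease $|\ip\bu\bv|$. Theorem~\ref{thm:rank1} now bounds the right side of \eqref{eq:cap}, which proves the first claim.

If the probability is at least $1/2$ for $\eta=1/2$, then $p\,e^{-Cn/(\sigma^4p)}\le C(r+\sqrt s)$. Since $r+\sqrt s\le2\sqrt{p(r+s/p)}$, taking logarithms gives \eqref{eq:loglb}.
\end{proof}

\subsection{Optimal Subspace Recovery}\label{sec:recovery}

Algorithm~\ref{alg} is the block iteration of \cite{mcj} with three changes. It subtracts the noise variance, it carries $m\ge k$ columns as in \cite{hp}, and only its last block has a length that depends on $\epsilon$.

\begin{algorithm}[ht]
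\caption{Shifted Block Iteration}\label{alg}
\begin{algorithmic}[1]
\REQUIRE width $m$; block sizes $B_0=\dots=B_{T-1}=B$ and $B_T=\lceil B/\epsilon^2\rceil$
\STATE $Q_0\leftarrow$ a uniformly random $p\times m$ matrix with orthonormal columns
\FOR{$\tau=0,\dots,T$}
\STATE $S\leftarrow-\sigma^2Q_\tau$
\STATE for each of the next $B_\tau$ samples $\bx$: \quad $S\leftarrow S+\bx(\bx^\top Q_\tau)/B_\tau$
\STATE $Q_{\tau+1}\leftarrow m$ orthonormal columns whose span contains the range of $S$
\ENDFOR
\ENSURE $Q\leftarrow$ the top $k$ left singular vectors of $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $k\le\min(r,m)$, $200k\le R:=\max(r,m)\le p$, and $\epsilon\in(0,1)$. Take $B=\lceil800^2(1+\sigma^2)^2p/\lambda^4\rceil$ and any integer $T$ with $1+\frac12\log_2(p/R)\le T\le p$. Then Algorithm~\ref{alg} achieves $\dist(U,Q)\le\epsilon$ with probability at least $0.99$, and it can be run with $O(mp\log\frac{p(1+\sigma)}{\lambda\epsilon})$ classical bits. For the smallest such $T$ it uses
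\[
n=O\Big(\frac{(1+\sigma^2)^2p}{\lambda^4}\Big(\frac1{\epsilon^2}+\log\frac pR\Big)\Big)
\]
samples.
\end{theorem}

The term $\epsilon^{-2}$ is necessary even with unlimited memory. This is well known when the whole signal space must be estimated \cite{cmw}. We need the corresponding statement for a single contained direction.

\begin{lemma}\label{lem:batch}
Let $p\ge64$, $r\le p/2$ and $\epsilon\le1/4$. Suppose that a unit vector $\bv$, computed in any randomized way from $n$ samples of the uniform instance, satisfies $\|U_\perp^\top\bv\|\le\epsilon$ with probability at least $1/2$. Then
\[
\sqrt n+\sqrt r\ge\frac{\sigma\sqrt{(1+\sigma^2)p}}{64\,\epsilon}.
\]
\end{lemma}

Both results are proved in the appendix. Together with Theorem~\ref{thm:rankr} they determine the sample complexity.

\begin{theorem}\label{thm:tight}
Suppose that
\[
1\le k\le r\le\frac p2,\qquad \sigma_0\le\sigma\le p,\qquad \frac1p\le\epsilon\le\min\Big(\frac14,\frac{\sigma_0}{128}\Big),\qquad Ckp\log p\le s\le\frac{p^2}{\log p}.
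\]
Let $n^*$ be the least $n$ for which some $s$-qubit algorithm achieves $\dist(U,Q)\le\epsilon$ with probability at least $0.99$, for every $A$ with singular values in $[1/2,1]$. Then
\[
n^*=\Theta\Big(\sigma^4p\Big(\frac1{\epsilon^2}+\log\frac p{r+s/p}\Big)\Big),
\]
with constants depending only on $\sigma_0$. The same holds with $s$ classical bits in place of $s$ qubits.
\end{theorem}

\begin{proof}
Write $\mathcal L=\log\frac p{r+s/p}$. For large $C$ the hypotheses force $p\ge64$ and $\mathcal L\ge0$.

For the lower bound, run the algorithm on the uniform instance and let $\bv$ be the first column of its output. Because $\epsilon\le\sigma_0/128$, the term $\sqrt r$ is at most half the right side in Lemma~\ref{lem:batch}. Hence $n^*\ge c\sigma^4p/\epsilon^2$. Theorem~\ref{thm:rankr} gives $n^*\ge c\sigma^4p(\mathcal L-C)$. A suitable convex combination of the two inequalities absorbs the $-C$.

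For the upper bound, each column in Theorem~\ref{thm:upper} costs at most $C_1p\log p$ bits, for an absolute constant $C_1\ge1$. Take $m=\lfloor s/(C_1p\log p)\rfloor$, so that $200k\le m\le p$. Since $\log p\le p^2/s$, we have $\log(p/m)\le2\log(p^2/s)+O(1)$. Hence $\log(p/R)\le2\mathcal L+O(1)$, and Theorem~\ref{thm:upper} gives the claim with a classical algorithm.
\end{proof}

\noindent\textbf{Remark.} Theorem~\ref{thm:tight} does not identify the leading constant, so it leaves open whether qubits can save a constant factor in samples. Our constants also deteriorate as $\sigma_0\to0$. The lower bound concerns one pass and a classical output. It does not cover several passes, or the task of preparing a single quantum state close to the spike.

\appendix

\section{Lemmas from Section~\ref{sec:rank1}}

Lemma~\ref{lem:block} rests on two further lemmas, which we state here. We then list the standard facts we use and give all remaining proofs. The first lemma is an integration by parts over rotations. It also yields Lemma~\ref{lem:batch}.

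\begin{lemma}\label{lem:rotation}
Let $H\in\R^{p\times p}$ be symmetric. Let $P$ be a random rank-$r$ orthogonal projector whose density with respect to the uniform law is proportional to $\exp(\tr(HP)/2)$. Fix a unit vector $\bv$ and put $h=\bv^\top P\bv$. For every continuously differentiable $\phi$,
\begin{equation}\label{eq:ibp}
\E\big[\phi(h)(ph-r)\big]=2\,\E\big[\phi'(h)h(1-h)\big]+\E\big[\phi(h)\,\bv^\top PH(I-P)\bv\big].
\end{equation}
If $r=1$ and $\spr(H)\le(1-\kappa)p$ with $\kappa>0$, then $\|\E P\|_F^2\le1/(\kappa p)$.
\end{lemma}

The second lemma performs one step of weakening the signal. It is the only place where the memory bound enters.

\begin{lemma}\label{lem:step}
Let $\vartheta>0$, $\alpha\in[0,1)$ and $\kappa\in(0,1]$. Put
\[
\beta=\frac{\vartheta}{1+\vartheta},\qquad\beta'=\frac{\alpha^2\vartheta}{1+\alpha^2\vartheta}.
\]
Let $\G$ be a measurable set of pairs of $B\times p$ matrices with the following properties.
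\begin{itemize}
\item[(i)] If $(X,Y),(X',Y)\in\G$, then $H=\beta X^\top X+\beta X'^\top X'-\beta'Y^\top Y$ has $\spr(H)\le(1-\kappa)p$.
\item[(ii)] If $(X,Y)\in\G$, then $\beta\|X\|\le2\sqrt p$.
\item[(iii)] For every $\bu$, if $X\sim P_\bu^\vartheta$ and $Y=\alpha X+\sqrt{1-\alpha^2}\,N$ with $N$ an independent standard Gaussian matrix, then $\Pr((X,Y)\notin\G)\le\zeta$.
\end{itemize}
Then every $s$-qubit test satisfies $a(\vartheta)\le e^{5\sqrt s/\kappa}\sqrt{a(\alpha^4\vartheta)}+\zeta$.
\end{lemma}

\section{Preliminaries}

\begin{lemma}\label{lem:standard}
Let $t\ge0$.
\begin{itemize}
\item[(a)] \textup{\cite[Theorem II.13]{dsz}} Let $G$ be an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$. Then $\E\|G\|\le\sqrt{n_1}+\sqrt{n_2}$. Each of the events $\|G\|>\sqrt{n_1}+\sqrt{n_2}+t$ and $\sv_{n_2}(G)<\sqrt{n_1}-\sqrt{n_2}-t$ has probability at most $e^{-t^2/2}$.
\item[(b)] \textup{\cite[Theorems 5.5 and 5.6]{blm}} If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\E e^{t(F-\E F)}\le e^{t^2L^2/2}$ and $\Pr(F>\E F+tL)\le e^{-t^2/2}$.
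\item[(c)] \textup{\cite[Lemma 2.2]{ball}} If $\bu$ is uniform on the unit sphere of $\R^d$ and $\bv$ is a fixed unit vector, then $\Pr(|\ip\bu\bv|\ge t)\le2e^{-dt^2/2}$.
\item[(d)] In the setting of (c), $\Pr(\ip\bu\bv\ge1/2)\ge3^{-d}$.
\end{itemize}
\end{lemma}

Part (d) holds because the event is a cap of Euclidean radius $1$, and $3^d$ such caps cover the sphere \cite[Lemma 5.2]{versh}.

We also use the following consequence of (a). If $G$ is standard Gaussian with $B$ rows and at most $j$ columns, then
\begin{equation}\label{eq:cov}
\|G^\top G-BI\|\le4\sqrt{Bj}+4j\quad\text{with probability at least }1-2e^{-j/2}.
\end{equation}
To see this, take $t=\sqrt j$. When $B<4j$, the lower bound on the eigenvalues is trivial.

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Put $\gamma_0=\frac16\sqrt{R/p}$ and $\gamma_\tau=\min(2^\tau\gamma_0,1/4)$, so that $\gamma_T=1/4$. We show that $\sv_k(U^\top Q_\tau)\ge\gamma_\tau$ for all $\tau\le T$.

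\emph{Initialization.} Write $Q_0=G(G^\top G)^{-1/2}$ with $G$ a $p\times m$ standard Gaussian matrix. Then $\sv_k(U^\top Q_0)\ge\sv_k(U^\top G)/\|G\|$. The standard Gaussian matrix $U^\top G$ contains a $k\times R$ or an $R\times k$ submatrix. By Lemma~\ref{lem:standard}(a), $\sv_k(U^\top G)\ge\sqrt R/2$ and $\|G\|\le3\sqrt p$, except with probability $e^{-R/32}+e^{-p/2}$. This gives the claim for $\tau=0$.

\emph{Sampling error.} Let $F_\tau$ be the empirical covariance of block $\tau$, and $E_\tau=F_\tau-AA^\top-\sigma^2I$. By \eqref{eq:cov} and the choice of $B$, the compression of $E_\tau$ to a fixed subspace of dimension at most $j\le B$ has norm at most $\lambda^2\sqrt{j/p}/100$, except with probability $2e^{-j/2}$. For the last block this bound improves by a factor $\epsilon$. Apply it to $\R^p$ with $j=p$. Apply it also to $\spn(U)+\spn(Q_\tau)$, which is independent of block $\tau$, with $j=72\gamma_\tau^2p\ge2R$. We obtain
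\begin{equation}\label{eq:errors}
\|E_\tau\|\le\frac{\lambda^2}{100},\qquad\|U^\top E_\tau Q_\tau\|\le\frac{\lambda^2\gamma_\tau}{10},\qquad\|E_T\|\le\frac{\epsilon\lambda^2}{100}.
\end{equation}
Since $p\ge R\ge200$, the total failure probability, including initialization, is at most
\[
e^{-R/32}+2\sum_{\tau\ge0}e^{-4^\tau R}+(4p+5)e^{-p/2}<0.01 .
\]

\emph{Rounding error.} Store each entry of $Q_\tau$ and of the running sum to absolute precision $\xi$. We keep writing $Q_\tau$ for the orthonormal matrix before rounding. Under \eqref{eq:errors}, $\|F_\tau-\sigma^2I\|\le2$, so the matrix stored at the end of block $\tau$ is
\[
S=AA^\top Q_\tau+E_\tau Q_\tau+\Delta,\qquad\|\Delta\|\le(n+3)p\,\xi .
\]
Choose $\xi$ so that the last bound equals $\epsilon\lambda^2\gamma_0/100$. Every partial covariance sum lies between $0$ and $F_\tau$, so all stored entries are $O(1+\sigma^2)$. This gives the stated number of bits.

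\emph{Induction.} Suppose $\sv_k(U^\top Q_\tau)\ge\gamma_\tau$. Then $\|U^\top Q_\tau\by\|\ge\gamma_\tau\|\by\|$ on a $k$-dimensional space of vectors $\by$. On that space,
\[
\|U^\top S\by\|\ge\tfrac12\lambda^2\gamma_\tau\|\by\|,\qquad\|U_\perp^\top S\by\|\le\tfrac1{50}\lambda^2\|\by\|,
\]
where the second bound uses $U_\perp^\top A=0$. Its image under $S$ is therefore a $k$-dimensional subspace of $\spn(Q_{\tau+1})$. Every unit vector in the image has a projection on $\spn(U)$ of length at least $25\gamma_\tau/\sqrt{1+625\gamma_\tau^2}\ge2\gamma_\tau$. Hence $\sv_k(U^\top Q_{\tau+1})\ge\gamma_{\tau+1}$.

\emph{Output.} After the last block, $\sv_k(S)\ge\lambda^2/4-\lambda^2/50\ge\lambda^2/5$ and $\|U_\perp^\top S\|\le\epsilon\lambda^2/50$. The top $k$ left singular vectors thus satisfy $\|U_\perp^\top Q\|\le\|U_\perp^\top S\|/\sv_k(S)\le\epsilon$.
\end{proof}

\section{Proof of Lemma~\ref{lem:rotation}}

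\begin{proof}
Let $\be_1,\dots,\be_p$ be the standard basis. Put $\Omega_j=\bv\be_j^\top-\be_j\bv^\top$ and $g_j=\bv^\top P\be_j$. Let $\partial_j$ denote the derivative at $t=0$ along $P\mapsto e^{t\Omega_j}Pe^{-t\Omega_j}$, so that $\partial_jP=\Omega_jP-P\Omega_j$. Direct calculation gives
\[
\partial_jg_j=P_{jj}-h,\qquad\partial_jh=2(g_j-v_jh),\qquad\partial_j\tfrac12\tr(HP)=\be_j^\top(PH-HP)\bv .
\]
The uniform law is invariant under rotations, so $\partial_j\big(\phi(h)g_je^{\tr(HP)/2}\big)$ integrates to zero against it. Sum over $j$, using $\sum_jg_j\be_j=P\bv$ and $\sum_jg_j^2=\sum_jg_jv_j=h$. The result is
\[
\E\big[\phi(h)(r-ph)+2\phi'(h)(h-h^2)+\phi(h)\,\bv^\top P(PH-HP)\bv\big]=0,
\]
which is \eqref{eq:ibp}.

Now let $P=\bu\bu^\top$. Take $\phi=1$, and let $\bv$ be an eigenvector of $H$. Then
\[
\bv^\top PH(I-P)\bv=h\,(\bv^\top H\bv-\bu^\top H\bu)\le h\spr(H).
\]
So \eqref{eq:ibp} gives $\E h\le1/(\kappa p)$. In an orthonormal eigenbasis of $H$, the law of $\bu$ is invariant under sign changes of the coordinates, so $\E P$ is diagonal. Hence $\|\E P\|\le1/(\kappa p)$, and $\|\E P\|_F^2\le\|\E P\|\tr(\E P)\le1/(\kappa p)$.
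\end{proof}

\section{Proof of Lemma~\ref{lem:step}}

\begin{proof}
Let $\E_0$ denote expectation when $X,N$ are independent standard Gaussian matrices and $Y=\alpha X+\sqrt{1-\alpha^2}N$. Under this law $Y$ is standard Gaussian. Given $Y$, the matrix $X$ is distributed as $\alpha Y+\sqrt{1-\alpha^2}Z$ with $Z$ standard Gaussian. Let $X'$ be a conditionally independent copy of $X$ given $Y$. The densities of $P_\bu^\vartheta$ and $P_\bu^{\alpha^2\vartheta}$ with respect to the standard Gaussian law are
\[
L_\bu(X)=(1-\beta)^{B/2}e^{\beta\|X\bu\|^2/2},\qquad L'_\bu(Y)=(1-\beta')^{B/2}e^{\beta'\|Y\bu\|^2/2}.
\]
If $X\sim P_\bu^\vartheta$, then $Y\sim P_\bu^{\alpha^2\vartheta}$. Therefore $\E_0[L_\bu(X)\mid Y]=L'_\bu(Y)$.

\medskip\noindent\textbf{(a) Reduction to a second moment.} Define
\[
\bar\rho=\bar\rho(Y)=\E_0[\rho(X)\mid Y],\qquad
\rho_{\bu,Y}=\frac{\E_0[\mathbf 1_\G(X,Y)L_\bu(X)\rho(X)\mid Y]}{L'_\bu(Y)}.
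\]
The state $\bar\rho$ does not depend on $\bu$. If $Y\sim P_\bu^{\alpha^2\vartheta}$, then $\alpha Y+\sqrt{1-\alpha^2}Z\sim P_\bu^{\alpha^4\vartheta}$. Together with (iii), this gives
\[
a(\alpha^4\vartheta)=\E_\bu\E_0\big[L'_\bu(Y)\tr(\bar\rho\,\Pi(\bu))\big],\qquad
a(\vartheta)\le\zeta+\E_\bu\E_0\big[L'_\bu(Y)\tr(\rho_{\bu,Y}\Pi(\bu))\big].
\]
Given $Y$, the matrix $\rho(X)$ almost surely vanishes on the kernel of $\bar\rho$, and hence so does $\rho_{\bu,Y}$. We take negative powers of $\bar\rho$ on its range. For $0\preceq\Pi\preceq I$,
\[
\tr(\rho_{\bu,Y}\Pi)\le\|\bar\rho^{-1/4}\rho_{\bu,Y}\bar\rho^{-1/4}\|_F\,\|\bar\rho^{1/4}\Pi\bar\rho^{1/4}\|_F,
\]
and $\|\bar\rho^{1/4}\Pi\bar\rho^{1/4}\|_F^2=\tr(\bar\rho^{1/2}\Pi\bar\rho^{1/2}\Pi)\le\tr(\bar\rho\,\Pi)$. The Cauchy--Schwarz inequality over $(\bu,Y)$ now yields
\begin{equation}\label{eq:cs}
a(\vartheta)\le\zeta+\sqrt{M\,a(\alpha^4\vartheta)},\qquad
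M=\E_\bu\E_0\big[L'_\bu(Y)\|\bar\rho^{-1/4}\rho_{\bu,Y}\bar\rho^{-1/4}\|_F^2\big].
\end{equation}
Expanding the square gives
\begin{equation}\label{eq:M}
M=\E_0\big[\mathbf 1_\G(X,Y)\mathbf 1_\G(X',Y)\,J(X,X')\,e^{f(X,X')}\big],
\end{equation}
where
\[
J(X,X')=\tr\big(\bar\rho^{-1/2}\rho(X)\bar\rho^{-1/2}\rho(X')\big),\qquad
f(X,X')=\log\E_\bu\frac{L_\bu(X)L_\bu(X')}{L'_\bu(Y)}.
\]
The memory enters only through the scalar function $J$. In (b) and (c) we fix $Y$, and all expectations and $L^q$ norms are taken under $\E_0[\,\cdot\mid Y]$.

\medskip\noindent\textbf{(b) Moments of $J$.} The number $J(X,X')$ is the Frobenius inner product of the positive semidefinite matrices $\bar\rho^{-1/4}\rho(X)\bar\rho^{-1/4}$ and $\bar\rho^{-1/4}\rho(X')\bar\rho^{-1/4}$. Hence
\[
J\ge0,\qquad \E J=\tr\bar\rho=1,\qquad J(X,X')^2\le J(X,X)J(X',X').
\]
Since $\rho(X)\preceq I$,
\[
\E J(X,X)\le\E\tr\big(\bar\rho^{-1/2}\rho(X)\bar\rho^{-1/2}\big)=\operatorname{rank}\bar\rho\le2^s .
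\]
By independence, $\|J\|_{L^2}\le2^s$. Interpolating between $L^1$ and $L^2$, we get for $q\ge2$
\begin{equation}\label{eq:J}
\|J\|_{L^{q/(q-1)}}\le\|J\|_{L^1}^{1-2/q}\|J\|_{L^2}^{2/q}\le2^{2s/q}.
\end{equation}

\medskip\noindent\textbf{(c) Moments of $e^f$.} By independence of $X$ and $X'$,
\[
\E e^f=\E_\bu L'_\bu(Y)=:\Lambda(Y).
\]
The function $f$ is smooth. It is also convex, being the logarithm of an average of exponentials of convex functions. Its gradient is $\beta(X\Gamma,X'\Gamma)$. Here $\Gamma$ is the mean of $\bu\bu^\top$ under the density proportional to $\exp(\bu^\top H\bu/2)$, with $H$ as in (i).

Call $(X,X')$ \emph{good} if both $(X,Y)$ and $(X',Y)$ belong to $\G$. At a good point, Lemma~\ref{lem:rotation} and properties (i) and (ii) give
\[
\|\nabla f\|_F^2\le\beta^2(\|X\|^2+\|X'\|^2)\|\Gamma\|_F^2\le8/\kappa .
\]
If there are no good points, this $Y$ contributes nothing to \eqref{eq:M}. Otherwise let $F$ be the supremum of the tangent planes of $f$ at all good points. By convexity, $F\le f$ everywhere and $F=f$ at good points. As a supremum of $\sqrt{8/\kappa}$-Lipschitz functions, $F$ is $\sqrt{8/\kappa}$-Lipschitz on the whole space. Jensen's inequality gives $e^{\E F}\le\E e^f=\Lambda(Y)$. Given $Y$, the pair $(X,X')$ is Gaussian with covariance $(1-\alpha^2)I$. So Lemma~\ref{lem:standard}(b) yields
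\begin{equation}\label{eq:F}
\|\mathbf 1_{\rm good}\,e^f\|_{L^q}\le\|e^F\|_{L^q}\le\Lambda(Y)\,e^{4q/\kappa}.
\end{equation}

\medskip\noindent\textbf{(d) Conclusion.} Apply H\"older's inequality to \eqref{eq:M} conditionally on $Y$, using \eqref{eq:J} and \eqref{eq:F}. Since $\E_0\Lambda(Y)=1$, we obtain $M\le2^{2s/q}e^{4q/\kappa}$. With $q=2\sqrt s$ this is at most $e^{9\sqrt s/\kappa}$. The lemma follows from \eqref{eq:cs}.
\end{proof}

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

\begin{proof}
Put
\[
\bar\theta=\max(1,\sigma_0^{-2}),\qquad\vartheta_*=\frac1{200},\qquad\mu=\frac1{20(1+\bar\theta)},\qquad\delta=\frac{\mu}{4\sqrt{\bar\theta}} .
\]
We verify the hypotheses of Lemma~\ref{lem:step} in two situations.

\medskip\noindent\textbf{(a) A weak spike can be removed in one step.} Suppose $0<\vartheta\le\vartheta_*$ and $\vartheta^2B\le\vartheta_*^2p$. Take $\alpha=0$, so that $\beta'=0$, and let
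\[
\G=\{(X,Y):\vartheta\|X^\top X-BI\|\le p/8\}.
\]
Since $\beta\le\vartheta$, we have $\|H-2\beta BI\|\le p/4$. Thus (i) holds with $\kappa=1/2$. Also $\beta^2\|X\|^2\le\vartheta^2B+\vartheta p/8\le p$, which gives (ii). For (iii), write $X=G(I+\vartheta\bu\bu^\top)^{1/2}$ with $G$ standard Gaussian. By \eqref{eq:cov}, except with probability $\zeta=2e^{-p/2}$,
\[
\vartheta\|X^\top X-BI\|\le\vartheta^2B+2\vartheta\big(4\sqrt{Bp}+4p\big)\le17\vartheta_*p\le p/8 .
\]
Lemma~\ref{lem:step} therefore gives $a(\vartheta)\le e^{10\sqrt s}\sqrt{a(0)}+2e^{-p/2}$.

\medskip\noindent\textbf{(b) Any bounded spike can be weakened by a fixed factor.} Suppose $0<\vartheta\le\bar\theta$ and $B\le\delta^2p$. Take $\alpha^2=1-\delta^2$ and
\[
\G=\{(X,Y):\|X\|\le(1+\mu)\sqrt p,\ \ \|X-Y\|\le\mu\sqrt p\}.
\]
Property (ii) is immediate. For (i), write
\[
H=\big[(\beta-\beta')X^\top X+\beta X'^\top X'\big]+\beta'(X^\top X-Y^\top Y).
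\]
We have $0\le\beta-\beta'\le\delta^2\le\mu$ and $\beta\le1-20\mu$. So the bracket is positive semidefinite, with norm at most $(\beta+\mu)(1+\mu)^2p\le(\beta+4\mu)p$. The last term has norm at most $\|X-Y\|(\|X\|+\|Y\|)\le3\mu p$. Hence
\[
\spr(H)\le(\beta+10\mu)p\le(1-10\mu)p,
\]
and (i) holds with $\kappa=10\mu$.

For (iii), write $X=W+\sqrt\vartheta\,\bz\bu^\top$ with $W\in\R^{B\times p}$ and $\bz\in\R^B$ independent and standard Gaussian. By Lemma~\ref{lem:standard}(a,b), except with probability $\zeta=3e^{-\delta^2p/2}$,
\[
\|W\|,\|N\|\le(1+2\delta)\sqrt p,\qquad\|\bz\|\le2\delta\sqrt p .
\]
On this event $\|X\|\le(1+4\delta\sqrt{\bar\theta})\sqrt p=(1+\mu)\sqrt p$. Moreover,
\[
\|X-Y\|\le\delta^2\|X\|+\delta\|N\|\le4\delta\sqrt p\le\mu\sqrt p .
\]
Lemma~\ref{lem:step} therefore gives
\[
a(\vartheta)\le e^{\sqrt s/(2\mu)}\sqrt{a\big((1-\delta^2)^2\vartheta\big)}+3e^{-\delta^2p/2}.
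\]

\medskip\noindent\textbf{(c) The schedule.} If $\theta\le\vartheta_*$, take $B=\lfloor\vartheta_*^2p/\theta^2\rfloor$ and apply (a) once.

If $\theta>\vartheta_*$, take $B=\lfloor\delta^2p\rfloor\ge1$. Apply (b) until the strength is at most $\vartheta_*$. This takes at most $\lceil\delta^{-2}\log(200\bar\theta)\rceil$ steps. Then apply (a), which is allowed because $B\le p$.

In both cases $B\ge\frac12\delta^2\vartheta_*^2p/\theta^2$. Set $\ell=1+\lceil\delta^{-2}\log(200\bar\theta)\rceil$ and pad the sequence of strengths with zeros. The added steps hold because $a(0)\le\sqrt{a(0)}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:batch}}

\begin{proof}
Let $X\in\R^{n\times p}$ hold the rescaled samples. Put $P=UU^\top$, $h=\bv^\top P\bv$ and $\beta=\theta/(1+\theta)$. The output $\bv$ is independent of $P$ given $X$. So, given $(X,\bv)$, the law of $P$ is the one in Lemma~\ref{lem:rotation} with $H=\beta X^\top X$. Apply \eqref{eq:ibp} conditionally with
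\[
\phi(h)=\big(\max(1-y,0)\big)^2,\qquad y=\frac{1-h}{2\epsilon^2},
\]
and average over $(X,\bv)$.

Where $\phi\ne0$ we have $1-h\le2\epsilon^2\le1/8$, and so $ph-r\ge3p/8$. On the success event $\phi\ge1/4$. The left side of \eqref{eq:ibp} is therefore at least $3p/64$. On the right side, where $\phi\ne0$ we have $2\phi'(h)h(1-h)\le4y(1-y)\le1$, $\phi\le1$ and $\|(I-P)\bv\|\le\sqrt2\,\epsilon$. Elsewhere both terms vanish. As $p\ge64$, we conclude that
\begin{equation}\label{eq:batch}
\frac p{32}\le\sqrt2\,\epsilon\beta\,\E\|PX^\top X(I-P)\| .
\end{equation}

Given $U$, the last norm equals $\sqrt{1+\theta}\,\|G_1^\top G_2\|$, where $G_1\in\R^{n\times r}$ and $G_2\in\R^{n\times(p-r)}$ are independent standard Gaussian matrices. Given $G_1$, the product $G_1^\top G_2$ is distributed as $(G_1^\top G_1)^{1/2}G_3$, with $G_3\in\R^{r\times(p-r)}$ standard Gaussian. By Lemma~\ref{lem:standard}(a),
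\[
\E\|G_1^\top G_2\|\le(\sqrt n+\sqrt r)\sqrt{2p}.
\]
Substituting this and $\beta\sqrt{1+\theta}=1/(\sigma\sqrt{1+\sigma^2})$ into \eqref{eq:batch} proves the lemma.
\end{proof}

\end{document}
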